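# What noise signs are worth: the exact minimax risk for intrinsic noise in densely sampled scalar systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Trine algorithm of Pillonetto, Giaretta and Bisiacco learns a state-dependent noise profile by first estimating the signs of the intrinsic noise. We determine how much any estimator could gain if those signs were given exactly. We consider scalar systems in Euler form with periodic coefficients, symmetric log-concave intrinsic noise, and Gaussian measurement noise of fixed, known variance. The profile lies in a Sobolev ball of integer order $\alpha\ge2$. The sampling step $\Delta$ tends to zero and the horizon grows as $\Delta^{-\kappa}$, with $0<\kappa<1/(4\alpha)$.

We find the exact asymptotic minimax risk, normalized by an explicit design factor, with and without the signs. Revealing all the signs has the same effect as multiplying the measurement variance by $1-\beta^2$, where $\beta$ is the mean absolute value of the standardized intrinsic noise. For Gaussian noise, three replicate measurements are therefore worth more than perfect signs. An oracle that sees the noise realizations does better by a power of $\Delta$. Finally, signs computed with feedback, still one bit per step, give an unbounded gain.

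**Keywords:** stochastic noise | system identification | side information | minimax lower bounds | Pinsker constant

## Introduction

A measured trajectory of a biological system fluctuates for two reasons: the dynamics are random, and the instrument is imprecise. The way the first source varies with the state carries information about the underlying mechanism. Separating the two is delicate under fast sampling, because the intrinsic increments shrink while the instrument errors do not.

Trine [1] approaches this problem in three stages. It estimates the signs of the intrinsic noise, then its realizations, and then its standard deviation profile. In simulations with moderate measurement noise it comes close to an oracle that sees the true realizations. Proposition 1 of [1] offers an explanation: in a simplified model, known signs multiply the error of the best linear estimate of the realizations by a factor in $(1-\beta^2,1]$. As measurement noise grows, however, the fit reported in Table 2 of [1] drops from 91.4 to 42.2, while the oracle stays near 92. The authors attribute this to inaccurate signs. This raises the question of whether perfect signs, used in the best possible way, would close the gap.

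Without signs, the problem is related to volatility estimation under microstructure noise. For a profile that is a deterministic function of time, Gloter and Jacod [2] found the parametric information bound, Munk and Schmidt-Hieber [3] the nonparametric rates, and Reiß [4] an equivalent white noise experiment. Bibinger et al. [5] showed that a correlated second channel lowers the efficiency bound. The square root in our formula also appears in their Gaussian bound when the second channel becomes noiseless. All these lower bounds use the Gaussian structure of the observations, which is lost when the profile depends on the state or when one conditions on signs. For state-dependent profiles, minimax rates are known without measurement noise [6], and risk upper bounds are known with it [7]. Ogihara [8] leaves even the parametric efficiency bound under measurement noise as a conjecture.

Here we obtain the exact nonparametric constant for a state-dependent profile, in the scalar, periodic and densely sampled setting specified below. The result covers all estimators, and the signs may be exact, corrupted or absent. We know of no published sharp constant in any of these cases.

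The main step is a bound on the Fisher information. As in Gobet's method [9], we represent the score by integration by parts. The new ingredient is a perturbation of the intrinsic noise that preserves every sign. It is built from a Stein kernel [10] and stabilized by feedback, so that the nonlinear filter never has to be analyzed.

## Intrinsic noise estimation with side information

**State-space model.** We take as our model the scalar form of the Euler recursion from which Trine is derived:
$$
x_{k+1}=x_k+\Delta f(x_k)+\sqrt\Delta\,g(x_k)w_k,\qquad y_k=x_k+\sigma e_k,\qquad 0\le k<N. \tag{1}
$$
Here $x_0=0$, and $\sigma>0$ is fixed and known. The $e_k$ are independent standard Gaussians. The $w_k$ have mean zero and variance one, and $\beta=\mathbb E|w_k|$.

Write $\|\cdot\|$ for the norm of $L^2(0,1)$. Fix an integer $\alpha\ge2$ and positive constants $R$, $f_+$ and $g_-<g_+$. The functions $f$ and $g$ are 1-periodic and belong to
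$$
\mathcal F=\{f\in C^1:\ |f|+|f'|\le f_+\},\qquad 
\mathcal G=\{g:\ g_-\le g\le g_+,\ \|g^{(\alpha)}\|\le R\}.
$$
All limits are taken as
$$
\Delta\to0,\qquad N=\lceil\Delta^{-1-\kappa}\rceil,\qquad T=N\Delta,\qquad 0<\kappa<\frac1{4\alpha}. \tag{2}
$$

**Labels.** Along with $y_k$, the estimator receives a label $s_k$ with finitely many possible values. We assume the following.

**(H)** The pairs $(w_k,s_k)$ are i.i.d. with a fixed known law, and are independent of $(e_k)$. Given each value of $s_k$, the variable $w_k$ has a density lying between two positive multiples of a log-concave density.

For log-concave $w_k$, this includes a constant label, the sign, the sign with independent errors, and any quantizer with finitely many intervals. The relevant quantity is the variance that the label leaves unexplained,
$$
\rho=\mathbb E\operatorname{Var}(w_k\mid s_k)\in(0,1].
$$
Without labels, $\rho=1$. For exact signs of symmetric noise, $\rho=1-\beta^2$.

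**Risk.** The limiting diffusion, taken modulo one, has invariant probability density
$$
\mu(x)\propto \frac1{g(x)^2}\int_x^{x+1}\exp\Big(-\int_x^z\frac{2f}{g^2}\Big)\,dz .
$$
This density is Lipschitz and bounded away from zero, uniformly in $f$ and $g$. Rarely visited states make estimation harder, as measured by the design factor $d(f,g)=\int_0^1 g/\mu$. With $\gamma=2\alpha/(2\alpha+1)$, define
$$
\mathcal R_\Delta(\hat g;f)=\sup_{g\in\mathcal G}\ \frac{\mathbb E_{f,g}\|\hat g-g\|^2}{\big(d(f,g)\sqrt\Delta/T\big)^{\gamma}} .
$$
The normalization depends on neither $\sigma$ nor the labels. Pinsker's constant [11] is
$$
P=\big((2\alpha+1)R^2\big)^{1/(2\alpha+1)}\Big(\frac{\alpha}{\pi(\alpha+1)}\Big)^{\gamma}.
$$

## Results

### The exact value of the signs

**Theorem 1.** *Assume (1), (2) and (H), and consider estimators based on $(y_k,s_k)_{k<N}$.*

*(a) For every $f\in\mathcal F$, even if $f$ is known,*
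$$
\liminf_{\Delta\to0}\ \inf_{\hat g}\ \mathcal R_\Delta(\hat g;f)\ \ge\ P\,(2\sigma\sqrt\rho)^{\gamma}.
$$

*(b) There is an estimator that does not use $f$ and satisfies*
$$
\limsup_{\Delta\to0}\ \sup_{f\in\mathcal F}\ \mathcal R_\Delta(\hat g;f)\ \le\ P\,(2\sigma\sqrt\rho)^{\gamma}.
$$

The proof is in the Appendix. We first discuss what the formula says.

The labels and the instrument enter only through the product $\rho\sigma^2$. Averaging $n$ independent measurements of each state divides $\sigma^2$ by $n$, so the labels are worth $1/\rho$ replicates. For log-concave noise, they multiply the minimax risk by $\rho^{\alpha/(2\alpha+1)}$. This factor exceeds $\sqrt\rho$ however smooth the profile is. The factor $1-\beta^2$ found in [1] for the realizations is thus unattainable for the profile in this setting.

| Intrinsic noise and label | $\rho$ | Replicates $1/\rho$ | Risk ratio, $\alpha=2$ | Limit of the ratio as $\alpha\to\infty$ |
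|---|---|---|---|---|
| Gaussian, exact signs | $1-2/\pi$ | 2.75 | 0.667 | 0.603 |
| Gaussian, signs flipped with probability 0.1 | $1-1.28/\pi$ | 1.69 | 0.811 | 0.770 |
| Laplacian, exact signs | $1/2$ | 2 | 0.758 | 0.707 |
| Uniform, exact signs | $1/4$ | 4 | 0.574 | 0.500 |

Bernoulli noise, whose signs determine it completely, is excluded by (H). Signs estimated from the measurements add no information, so for log-concave noise Trine and all its data-driven variants obey part (a) with $\rho=1$.

### Comparison with the oracle

The oracle of [1] knows the realizations $n_k=\sqrt\Delta\,g(x_k)w_k$. We give an observer this information and leave it free to choose its estimator.

**Proposition 2.** *Assume (1), (2) and (H). Some estimator based on $(y_k,n_k)_{k<N}$ has $\mathbb E\|\hat g-g\|^2=O(\Delta^{3/5})$, uniformly on $\mathcal F\times\mathcal G$. The worst-case risk of every estimator based on $(y_k,s_k)_{k<N}$ is larger by a factor of at least $c\Delta^{-1/10}$, for some $c>0$.*

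We have not optimized the exponent. The point is that, with a fixed instrument and increasingly dense sampling, perfect signs cannot close the gap.

### Signs with memory

The obstruction is not the budget of one bit per step. Consider the classical sigma-delta recursion (see [12]):
$$
s_k=\operatorname{sign}(u_k+w_k),\qquad u_{k+1}=u_k+w_k-2s_k,\qquad u_0=0. \tag{3}
$$
These labels involve neither $f$ nor $g$, but they depend on the past and so fall outside (H).

**Proposition 3.** *Assume (1) and (2), with i.i.d. log-concave $w_k$ independent of $(e_k)$. With the labels (3), some estimator satisfies $\sup_{f\in\mathcal F}\mathcal R_\Delta(\hat g;f)\to0$.*

## Conclusions

In the regime studied here, the signs of the intrinsic noise improve the constant in the minimax risk by an explicit factor and leave the rate unchanged. For Gaussian noise, measuring each state three times achieves more.

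This does not conflict with the near-oracle simulations of [1], where measurement errors are smaller than the intrinsic increments. It shows that such performance cannot persist, relative to the best use of the oracle's information, as sampling becomes dense. Vector states, nonperiodic coefficients, state-dependent measurement variance and horizons outside (2) are not covered.

## Appendix

### Notation and preliminary estimates

Set
$$
\eta=\Delta^{1/4},\qquad \varepsilon^2=\frac{2\sigma\sqrt{\rho\Delta}}{T},\qquad r=\Big(\frac{\sqrt\Delta}{T}\Big)^{\gamma/2}.
$$
By (2), $\eta/r$ and $\varepsilon/\eta$ are of the order of positive powers of $\Delta$. The risk claimed in Theorem 1 is $P(d\varepsilon^2)^\gamma\asymp r^2$.

Put $\bar w_k=\mathbb E[w_k\mid s_k]$ and $\xi_k=w_k-\bar w_k$. The vectors $(\bar w_k,\xi_k,e_k)$ are i.i.d. and centered, with covariance $\operatorname{diag}(1-\rho,\rho,1)$ and all moments finite. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

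Let $\mathcal G_1\supset\mathcal G$ consist of the periodic $C^1$ functions with $g_-\le g\le g_+$ and $|g'|\le R$. The estimates of this subsection are uniform on $\mathcal F\times\mathcal G_1$.

**Blocks.** Fix an integer $L$, put $J=L^2$, and divide time into blocks of $m=\lceil L/\sqrt\Delta\rceil$ steps. Constants $C$ may depend on $L$ and $p$. The symbol $\delta_L$ denotes numbers, independent of $\Delta$, that tend to zero as $L\to\infty$. All estimates are for sufficiently small $\Delta$, given $L$.

When discussing one block, we number its steps from $0$. We then take moments conditionally on the *past*, meaning the variables $(w,s,e)$ of earlier blocks. Burkholder's inequality gives
$$
\|x_k-x_0\|_p\le C\eta,\qquad 0\le k\le m. \tag{4}
$$

Following [4], we use trigonometric systems on each block. Let $c_0(k)=m^{-1/2}$ and, for $1\le j<m$,
$$
c_j(k)=\sqrt{\tfrac2m}\cos\tfrac{\pi j(k+1/2)}m,\qquad q_j(k)=\sqrt{\tfrac2m}\sin\tfrac{\pi jk}m,\qquad \omega_j=2\sin\tfrac{\pi j}{2m},\qquad \nu_j=\frac{\sigma\omega_j}{\sqrt\Delta}.
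$$
The $c_j$ form an orthonormal basis on $\{0,\dots,m-1\}$. The $q_j$ are orthonormal and vanish at $0$ and $m$. Since $q_j(k+1)-q_j(k)=\omega_jc_j(k)$, for any sequence $z$ we have
$$
\sum_{l<k}c_j(l)=\frac{q_j(k)}{\omega_j},\qquad \sum_{k<m}q_j(k+1)(z_{k+1}-z_k)=-\omega_j\sum_{k<m}c_j(k)z_k. \tag{5}
$$
Moreover $\nu_j\ge\sigma j/L$, and $\nu_j\to\sigma\pi j/L$ for fixed $j$.

**A quadratic statistic.** Let $M_j$ and $X_j$ be the coefficients of $\bar w$ and $\xi$ in one of these two systems, and $E_j$ those of $e$ in the other. For $t\in[g_-,g_+]$, put $V_j=tX_j+\nu_jE_j$, $v_j=\rho t^2+\nu_j^2$, and
$$
S(t)=\sum_{j=1}^J\Big[\frac{M_jV_j}{v_j}+\frac{\rho t\,(V_j^2-v_j)}{v_j^2}\Big],\qquad
i(t)=\sum_{j=1}^J\Big[\frac{1-\rho}{v_j}+\frac{2\rho^2t^2}{v_j^2}\Big]. \tag{6}
$$
If the vectors $(\bar w_k,\xi_k,e_k)$ were Gaussian, $S(t)$ would have variance $i(t)$. In a quadratic form of independent centered vectors, moments beyond the second affect the variance only through the diagonal terms. Here there are $m$ such terms, with coefficients $O(1/m)$. Hence
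$$
\operatorname{Var}S(t)=i(t)+O(1/m),\qquad \Big|\frac{2\sigma\sqrt\rho\,t}{L}\,i(t)-1\Big|\le\delta_L. \tag{7}
$$
The second statement follows by Riemann approximation, uniformly in $t$, from
$$
\frac1{\sigma\pi}\int_0^\infty\Big[\frac{1-\rho}{\rho t^2+\nu^2}+\frac{2\rho^2t^2}{(\rho t^2+\nu^2)^2}\Big]d\nu
=\frac{1-\rho}{2\sigma\sqrt\rho\,t}+\frac{\sqrt\rho}{2\sigma t}=\frac1{2\sigma\sqrt\rho\,t}.
$$

**Pinsker weights.** For $v>0$, define $K=K(v)$ by
$$
2\alpha\,v\,(2\pi)^{2\alpha}K^{2\alpha+1}=(\alpha+1)(2\alpha+1)R^2,
$$
and let $\lambda_j=(1-|j/K|^\alpha)_+$ for $j\in\mathbb Z$. As $v\to0$, Riemann sums give
$$
v\sum_{j\ne0}\frac{(2\pi j)^{2\alpha}\lambda_j}{1-\lambda_j}\to R^2,\qquad
v\sum_j\lambda_j\ \sim\ \frac{R^2}{(2\pi K)^{2\alpha}}+v\sum_j\lambda_j^2\ \sim\ Pv^\gamma. \tag{8}
$$

**Lemma 4.** *Let $\varphi$ be periodic and Lipschitz, and let $p\ge2$. For any fixed run of $n\ge1/\Delta$ consecutive steps,*
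$$
\Big\|\frac1n\sum_k\varphi(x_k)-\int_0^1\varphi\mu\Big\|_p\le C\Big(\frac{\int_0^1|\varphi|}{\sqrt{n\Delta}}+\sqrt\Delta\,\operatorname{Lip}\varphi\Big).
$$

**Proof.** Since $\mu$ is invariant, the equation $\frac12g^2u''+fu'=\varphi-\int\varphi\mu$ has a periodic solution with $u(0)=0$. Its derivative vanishes somewhere, so Grönwall's inequality gives $|u|+|u'|\le C\int|\varphi|$. The equation then bounds $|u''|$ and $\operatorname{Lip}u''$ by $CA$, where $A=\int|\varphi|+\operatorname{Lip}\varphi$. By Taylor's formula,
$$
\begin{aligned}
u(x_{k+1})-u(x_k)={}&\Delta\Big(\varphi(x_k)-\int\varphi\mu\Big)+\sqrt\Delta\,(gu')(x_k)w_k\\
&+\tfrac\Delta2(g^2u'')(x_k)(w_k^2-1)+O\big(A\Delta^{3/2}(1+|w_k|^3)\big).
\end{aligned}
$$
Sum over $k$, divide by $n\Delta$, and apply Burkholder's inequality to the two martingales. The resulting bound is $C\int|\varphi|/\sqrt{n\Delta}+CA\sqrt\Delta$. Subtracting a constant from $\varphi$ changes neither $u$ nor the left side of the lemma, so $A$ may be replaced by $C\operatorname{Lip}\varphi$. ∎

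### The algorithm

Choose $h\asymp\sqrt{\eta r}$ with $1/h$ an integer, so that $\eta/h$ and $h/r$ are polynomially small. Split $[0,1)$ into bins $I$ of width $h$, and put $\vartheta=1/\log(1/\Delta)$.

Number the complete blocks $0,\dots,B$. For $b\ge1$, let $\hat x_b$ be the mean of the measurements in block $b-1$. Assign block $b$ to the bin containing $\hat x_b$ modulo one. In each block compute
$$
Y_j=-\frac{\omega_j}{\sqrt\Delta}\sum_{k<m}c_j(k)y_k,\qquad M_j=\sum_{k<m}q_j(k+1)\bar w_k,\qquad 1\le j\le J.
$$

1. **Pilot.** Use blocks $1,\dots,B^0$, where $B^0=\lceil\vartheta B\rceil$. Let $B_I^0$ be the number of them assigned to $I$. Let $t_I^2$ be the average of $Y_1^2-\nu_1^2$ over these $B^0_I$ blocks, clipped to $[g_-^2,g_+^2]$. Set
$$
B_I=\big\lfloor(1-\sqrt\vartheta)B_I^0B/B^0\big\rfloor,\qquad \hat d=\sum_Ih^2t_IB/B_I .
$$

2. **Correction using the labels.** Select the first $B_I$ later blocks assigned to $I$. For each of them, with $t=t_I$, compute
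$$
Z_b=t+\frac1{i(t)}\sum_{j=1}^J\Big[\frac{M_j(Y_j-tM_j)}{v_j}+\frac{\rho t\,\big((Y_j-tM_j)^2-v_j\big)}{v_j^2}\Big].
$$
Let $\bar Z$ be the step function equal on $I$ to the average of these values.

3. **Smoothing.** Multiply the Fourier coefficients of $\bar Z$ by the weights $\lambda_j$ with $K=K(\hat d\varepsilon^2)$. Clip the result to $[g_-,g_+]$.

If some $B_I$ is zero or too few blocks are available, return the constant $g_-$. Fixing the number of visits in advance is a familiar device from sequential estimation. Here it makes the errors in different bins uncorrelated.

### Analysis of the algorithm: proof of Theorem 1(b)

Call an event *overwhelming* if its complement has probability $O(\Delta^p)$ for every $p$, uniformly in $f$ and $g$. The loss is bounded, so such complements can be ignored. Let $g_I$ be the value of $g$ at the midpoint of $I$.

#### Stage 1: Counts and pilot values

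By (4), $\|\hat x_b-x_k\|_p\le C\eta$ for $k$ in block $b$. With overwhelming probability, all these differences are therefore at most $\vartheta h$.

Choose periodic functions $\varphi_\pm$ with Lipschitz constant $1/(\vartheta h)$ and $\int(\varphi_+-\varphi_-)\le C\vartheta h$, such that $0\le\varphi_-(x)\le\mathbf 1_I(x')\le\varphi_+(x)$ whenever $|x-x'|\le\vartheta h$. Apply Lemma 4 to these functions, on the pilot period and on the remaining period. Its error is at most
$$
C\Big(\frac{h}{\sqrt{\vartheta T}}+\frac{\eta^2}{\vartheta h}\Big),
$$
which is polynomially smaller than $h$. Thus, with overwhelming probability, in both periods and for all $I$,
$$
\text{fraction of blocks assigned to }I=\mu(I)\,(1+O(\vartheta)). \tag{9}
$$
It follows that $B_I=(1+o(1))B\mu(I)$ and that enough later blocks are available.

Within a block, (4), (5) and Burkholder's inequality give
$$
Y_j=g(x_0)(M_j+X_j)+\nu_jE_j+O_{L^p}(\eta), \tag{10}
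$$
where $X_j=\sum_k q_j(k+1)\xi_k$ and $E_j=-\sum_k c_j(k)e_k$.

Let $\Omega_b$ be the event that $\hat x_b$ is within $h$ of the initial state of block $b$. Both $\Omega_b$ and the assignment of the block are determined by the past. On $\Omega_b$, for a block assigned to $I$, the conditional mean of $Y_1^2-\nu_1^2$ is $g_I^2+O(h)$.

By the martingale Rosenthal inequality and (9), the conditionally centered pilot sum for $I$ has $L^p$ norm $O(\sqrt{B^0h})$. The resulting error in the average has order $(B^0h)^{-1/2}\asymp\varepsilon/\sqrt{\vartheta h}$, which is polynomially smaller than $\sqrt h$. Hence, with overwhelming probability,
$$
\max_I|t_I-g_I|\le\sqrt h,\qquad \max_I\Big|\frac{B_I}{B\mu(I)}-1\Big|\le2\sqrt\vartheta . \tag{11}
$$
On this event $\hat d=(1+o(1))\,d(f,g)$. From now on we condition on a pilot period satisfying (11).

#### Stage 2: Bias and variance of the corrected values

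Consider a selected block on $\Omega_b$, and put $a=g(x_0)-t=O(\sqrt h)$. By (10),
$$
Y_j-tM_j=V_j+a(M_j+X_j)+O_{L^p}(\eta).
$$
Up to $O(\eta)$, the conditional means of $M_j(Y_j-tM_j)$ and $(Y_j-tM_j)^2-v_j$ are $(1-\rho)a$ and $2\rho ta+a^2$. Using (6) and (7), we obtain
$$
\mathbb E[Z_b\mid\text{past}]=g_I+O(h),\qquad \operatorname{Var}(Z_b\mid\text{past})\le(1+\delta_L)\frac{2\sigma\sqrt\rho\,g_I}{L}. \tag{12}
$$

Define
$$
\mathcal N_I=\frac1{B_I}\sum_{b\text{ selected for }I}\mathbf 1_{\Omega_b}\big(Z_b-\mathbb E[Z_b\mid\text{past}]\big).
$$
Selection is predictable, at most $B_I$ blocks are selected for $I$, and no block serves two bins. The $\mathcal N_I$ are therefore centered and uncorrelated. Since $LB\sim T/\sqrt\Delta$,
$$
\mathbb E\mathcal N_I^2\le(1+\delta_L)\,\varepsilon^2g_I/\mu(I).
$$
With overwhelming probability, $\bar Z=g+\mathcal N+O(h)$ uniformly, where $\mathcal N=\sum_I\mathcal N_I\mathbf 1_I$.

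#### Stage 3: Risk of the smoothed profile

Each complex Fourier coefficient of $\mathcal N$ is centered, with variance at most
$$
h^2\sum_I\mathbb E\mathcal N_I^2\le(1+\delta_L)\,d\varepsilon^2.
$$
Smoothing $g$ produces squared bias at most $R^2(2\pi K)^{-2\alpha}$. By (8), the smoothed version of $g+\mathcal N$ has risk at most $(1+\delta_L)P(d\varepsilon^2)^\gamma$.

Smoothing is a contraction and $h=o(r)$, so the $O(h)$ term is negligible. Clipping cannot increase the loss. All bounds are uniform in $f$ and $g$. Letting $L\to\infty$ slowly enough as $\Delta\to0$ proves part (b). ∎

### The information carried by the labels

Let $\mathcal I(g;\psi)$ be the Fisher information at $\theta=0$ of the data $(y,s)$ when the profile is $g+\theta\psi$.

**Lemma 5.** *For every $\delta>0$ there is $C$ such that the following holds for all small $\Delta$. For $f\in\mathcal F$, $g\in\mathcal G_1$ and periodic $\psi\in C^1$, with $\Lambda=\sup|\psi|+\sup|\psi'|$,*
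$$
\varepsilon^2\,\mathcal I(g;\psi)\le(1+\delta)\int_0^1\frac{\psi^2\mu}{g}+C\eta\Lambda\sup|\psi|+C\eta^2\Lambda^2 .
$$

The idea is to offset a change of $\theta$ partly by moving the intrinsic noise, with the labels held fixed, and partly by moving the measurement noise. The cost of these moves bounds the information.

**Proof.** Adding observations increases the information, so we may complete the last block.

*Step 1: Integration by parts with fixed labels.* Let $p$ be the conditional density of $w_k$ given $s_k$, and let $\bar w$ be its mean. Inside its support define the Stein kernel
$$
\tau(w)=\frac1{p(w)}\int_w^\infty(u-\bar w)p(u)\,du\ \ge 0,\qquad \tau_k=\tau(w_k).
$$
For $w\ge\bar w$ and $u>0$, assumption (H) gives $p(w+u)/p(w)\le Cp(\bar w+u)/p(\bar w)$. Together with the mirror argument for $w\le\bar w$, this shows that $\tau(w)\le C(1+|w|)$.

For $C^1$ functions $\phi$ with polynomially bounded derivative, Fubini's theorem gives
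$$
\mathbb E[\xi_k\phi(w_k)\mid s_k]=\mathbb E[\tau_k\phi'(w_k)\mid s_k]. \tag{13}
$$
In particular $\mathbb E\tau_k=\rho$. Below, $\partial_{w_k}$ is always taken with the labels fixed.

For random variables $a_k$ to be chosen, put $D_l=\partial_\theta x_l-\sum_k\tau_ka_k\,\partial_{w_k}x_l$. Then $D_0=0$ and
$$
D_{k+1}=(1+\zeta_k)D_k+\sqrt\Delta\,\big(\psi(x_k)w_k-g(x_k)\tau_ka_k\big),\qquad \zeta_k=\Delta f'(x_k)+\sqrt\Delta\,g'(x_k)w_k. \tag{14}
$$
Our choice will make $a_k$ affine in $w_k$ and $D_k$ affine in $e_k$, with all quantities polynomially bounded in the noises.

Let $\Phi(y,s)$ be smooth and compactly supported in $y$. By the chain rule,
$$
\partial_\theta\mathbb E\Phi=\mathbb E\sum_k\tau_ka_k\,\partial_{w_k}\Phi+\frac1\sigma\,\mathbb E\sum_kD_k\,\partial_{e_k}\Phi .
$$
By (13) and Gaussian integration by parts, this equals $\mathbb E[\Phi U]$, where
$$
U=\sum_k\big(\xi_ka_k-\tau_k\partial_{w_k}a_k\big)+\frac1\sigma\sum_k\big(e_kD_k-\partial_{e_k}D_k\big). \tag{15}
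$$
The density of the data is a Gaussian mixture in $y$, positive and continuously differentiable in $\theta$. Its score is therefore $\mathbb E[U\mid y,s]$, and $\mathcal I(g;\psi)\le\mathbb EU^2$.

*Step 2: Choice of the perturbation.* Work in one block, so that $D_0$ now denotes the value inherited from the past. Put $t=g(x_0)$ and $\psi_0=\psi(x_0)$. The roles of sines and cosines are now exchanged:
$$
M_j=\sum_kc_j(k)\bar w_k,\qquad X_j=\sum_kc_j(k)\xi_k,\qquad W_j=M_j+X_j,\qquad E_j=\sum_kq_j(k)e_k .
$$
With $V_j$ and $v_j$ as in (6), let $\hat W_j=M_j+\rho tV_j/v_j$. Define
$$
A_0=\frac{W_0}{\rho t},\qquad A_j=\frac{t\hat W_j-\nu_jE_j}{v_j}\quad(1\le j\le J),\qquad A_j=0\quad(j>J),
$$
and take
$$
a_k=\psi_0a_k^*+\frac{D_0}{\rho t\,m\sqrt\Delta},\qquad a_k^*=\sum_{j=0}^JA_jc_j(k). \tag{16}
$$
The second term of $a_k$ is a feedback that cancels the inherited displacement to first order.

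The displacement with frozen coefficients is, by (5),
$$
D_k^*:=\sqrt\Delta\sum_{l<k}(w_l-\rho t\,a_l^*)=\sigma\sum_{j=1}^{m-1}\frac{W_j-\rho tA_j}{\nu_j}\,q_j(k).
$$
The choice of $A_0$ has removed the constant mode, so $D_m^*=0$.

*Step 3: Stability.* We bound $\tilde D_k=D_k-\psi_0D_k^*$. The $a_k$ depend on later noises in the block, but only through the $J+1$ variables $A_j$. By linearity,
$$
D_k=D_0H_k+Q_k-\psi_0\sum_{j=0}^JA_jQ_k^j ,
$$
where $H$, $Q$ and $Q^j$ are adapted solutions of $z_{k+1}=(1+\zeta_k)z_k+b_k$. Their initial values are $1,0,0$, and their inputs $b_k$ are respectively
$$
-\frac{g(x_k)\tau_k}{\rho tm},\qquad \sqrt\Delta\,\psi(x_k)w_k,\qquad \sqrt\Delta\,g(x_k)\tau_kc_j(k).
$$

For an adapted solution, Burkholder's inequality gives $\|\sum_{l<k}\zeta_lz_l\|_4\le C\eta\max_l\|z_l\|_4$. Dropping the $\zeta_k$ thus causes a relative error $O(\eta)$ in the norm $\max_k\|\cdot\|_4$. Next replace $g(x_k)$ and $\psi(x_k)$ by $t$ and $\psi_0$, using (4). Finally replace $\tau_k$ by $\rho$, using that the $\tau_k-\rho$ are independent and centered. Since $m^{-1/2}\le C\eta$ and $\sqrt\Delta\,|c_j|\le C\eta/m$, we obtain
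$$
\Big\|H_k-\Big(1-\frac km\Big)\Big\|_4\le C\eta,\qquad
\Big\|Q_k-\psi_0\sqrt\Delta\sum_{l<k}w_l\Big\|_4\le C\Lambda\eta^2,\qquad
\Big\|Q_k^j-\rho t\sqrt\Delta\sum_{l<k}c_j(l)\Big\|_4\le C\eta^2 .
$$
Also $\|A_j\|_4\le C$, so Hölder's inequality yields
$$
\big\|\tilde D_k-(1-k/m)D_0\big\|_2\le C\eta|D_0|+C\Lambda\eta^2. \tag{17}
$$
At $k=m$ the left side is $\|D_m\|_2$. The first block starts from zero, and $C\eta\le1/2$ for small $\Delta$. By induction, at the start of every block the unconditional second moment satisfies
$$
\mathbb ED_0^2\le C\Lambda^2\eta^4. \tag{18}
$$

*Step 4: The cost of one block.* Let $U_b$ be the part of (15) belonging to block $b$. It is determined at the end of that block. Its conditional mean is zero, by (13) and its Gaussian counterpart. Hence $\mathbb EU^2=\sum_b\mathbb EU_b^2$, and it suffices to bound the conditional standard deviation of $U_b$.

The leading part of $U_b$ is $\psi_0U^*$, where
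$$
U^*=\sum_k\xi_ka_k^*+\frac1\sigma\sum_ke_kD_k^*
=A_0X_0+\sum_{j=1}^J\Big[A_jX_j+\frac{(W_j-\rho tA_j)E_j}{\nu_j}\Big]+\sum_{j>J}\frac{W_jE_j}{\nu_j}.
$$
Drop the index $j$ and put $G=\nu X-\rho tE$, so that $W=\hat W+\nu G/v$. The bracket equals
$$
\frac{AG+WE}{\nu}=\frac{\hat W(tG+vE)}{v\nu}=\frac{\hat WV}{v}.
$$
The middle sum is therefore $S(t)$ plus a constant. The term $A_0X_0$ has $L^2$ norm bounded independently of $L$. The last sum has second moment $\sum_{j>J}\nu_j^{-2}\le\sigma^{-2}$. By (7), the standard deviation of $U^*$ is at most $\sqrt{i(t)}+C_0$, with $C_0$ independent of $L$.

Four terms of $U_b$ remain.

- The term $-\psi_0\sum_k\tau_k\partial_{w_k}a_k^*$ has standard deviation $O(|\psi_0|m^{-1/2})$, because the derivatives are determined by the past and are $O(1/m)$.
- The term $-\psi_0\sigma^{-1}\sum_k\partial_{e_k}D_k^*$ is determined by the past.
- The feedback term $D_0\sum_k\xi_k/(\rho tm\sqrt\Delta)$ has standard deviation at most $C|D_0|/\eta$.
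- The term $\sigma^{-1}\sum_k(e_k\tilde D_k-\partial_{e_k}\tilde D_k)$ has standard deviation at most $C(|D_0|/\eta+\Lambda\eta)$.

To verify the last bound, condition also on $(w,s)$. Then $\tilde D=z+\Gamma e$ is affine in the measurement noise of the block, and
$$
\mathbb E\big(e^\top\tilde D-\operatorname{tr}\Gamma\big)^2=|z|^2+\operatorname{tr}(\Gamma\Gamma^\top)+\operatorname{tr}(\Gamma^2)\le2\,\mathbb E\sum_k\tilde D_k^2 .
$$
Now use (17) and $\sqrt m\le C/\eta$.

Combining these bounds with (7) and (18) gives
$$
\mathbb EU_b^2\le(1+\delta_L)\frac{L}{2\sigma\sqrt\rho}\,\mathbb E\frac{\psi^2}{g}(x_{bm})+C\Lambda^2\eta^2 .
$$

*Step 5: Summation.* There are $(1+o(1))T/(L\sqrt\Delta)$ blocks. The function $\varphi=\psi^2/g$ satisfies $\operatorname{Lip}\varphi\le C\Lambda\sup|\psi|$ and $\int|\varphi|\le C\int\varphi\mu$. By (4) and Lemma 4, the average of $\mathbb E\varphi(x_{bm})$ over the blocks is at most
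$$
(1+CT^{-1/2})\int\varphi\mu+C\eta\operatorname{Lip}\varphi .
$$
Choosing $L$ large in terms of $\delta$ completes the proof. ∎

### The lower bound: proof of Theorem 1(a)

We combine Lemma 5 with a prior of Pinsker type. The prior is modulated in space, as in heteroscedastic regression [13].

**The prior.** Fix $f$ and a small $\delta>0$. Let $g_0=(g_-+g_+)/2$, with invariant density $\mu_0$ and design factor $d_0$. Choose a smooth positive periodic function $\chi$ such that
$$
(1-\delta)g_0/\mu_0\le\chi^2\le g_0/\mu_0 .
$$
Use the weights $\lambda_j$ with $K=(1-\delta)K(d_0\varepsilon^2)$. In this subsection, sums run over $\delta K\le|j|<K$. Let $\phi_j(x)=\sqrt2\cos2\pi jx$ and $\phi_{-j}(x)=\sqrt2\sin2\pi jx$ for $j>0$. Draw
$$
g=g_0+\chi u,\qquad u=\sum_j\theta_j\phi_j,\qquad \theta_j=\varepsilon\sqrt{\frac{\lambda_j}{1-\lambda_j}}\;z_j .
$$
The $z_j$ are i.i.d. and centered with variance one. Their density is smooth and compactly supported, with Fisher information at most $1+\delta$. A smoothly truncated and rescaled Gaussian has these properties.

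We have $|\theta_j|\le C\varepsilon\asymp K^{-\alpha-1/2}$. Uniformly on the support of the prior, it follows that
$$
\|g-g_0\|\le Cr,\qquad \sup|g-g_0|+\sup|g'|\to0,\qquad \|g^{(\alpha)}-\chi u^{(\alpha)}\|\to0 .
$$
In particular $g\in\mathcal G_1$, $\mu\to\mu_0$ uniformly, and $d(f,g)\to d_0$.

Since $\phi_j^2+\phi_{-j}^2=2$ and $\int\chi^2\le d_0$, formula (8) gives
$$
\mathbb E\|\chi u^{(\alpha)}\|^2\le(1-\delta)^{2\alpha+1}R^2+o(1).
$$
The quantity $\|\chi u^{(\alpha)}\|^2$ is a quadratic form in $O(K)$ variables $z_j$, with operator norm $O(1/K)$. Its variance is thus $O(1/K)$, and $\mathbb P(g\notin\mathcal G)\to0$.

**The Bayes risk.** Fix $x$. For any estimator $\hat u(x)$ and any direction $(b_j)$, the van Trees inequality [14] gives
$$
\mathbb E\big(\hat u(x)-u(x)\big)^2\ge\frac{\big(\sum_jb_j\phi_j(x)\big)^2}{\mathbb E\,\mathcal I(g;\psi)+(1+\delta)\sum_jb_j^2/\operatorname{Var}\theta_j},\qquad \psi=\chi\sum_jb_j\phi_j .
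$$
Take $b_j=\lambda_j\phi_j(x)$. The numerator is $(\sum\lambda_j)^2$, and the prior term in the denominator is $(1+\delta)\varepsilon^{-2}\sum\lambda_j(1-\lambda_j)$. Furthermore,
$$
\int\psi^2\mu/g\le(1+o(1))\sum_j\lambda_j^2,\qquad \sup|\psi|\le CK,\qquad \Lambda\le CK^2 .
$$
By (2), $K=o(\Delta^{-1/(4\alpha)})$, and so $\eta K^2\to0$ because $\alpha\ge2$. The two error terms in Lemma 5 are therefore $o(K)$, while $\sum\lambda_j\asymp K$. The denominator is at most $(1+\delta+o(1))\varepsilon^{-2}\sum\lambda_j$, uniformly in $x$.

Apply this with $\hat u=(\hat g-g_0)/\chi$, multiply by $\chi(x)^2$, and integrate. By (8), every estimator has Bayes risk at least
$$
\frac{(1-\delta)\,d_0\varepsilon^2\sum_j\lambda_j}{1+\delta+o(1)}\ \ge\ \big(1-C_\alpha\delta-o(1)\big)\,P(d_0\varepsilon^2)^\gamma ,
$$
where $C_\alpha$ depends only on $\alpha$.

**Return to the Sobolev ball.** Project the estimator onto an $L^2$ ball of radius $Cr$ around $g_0$ that contains the support of the prior. On that support, the projection does not increase the loss, and it makes the loss $O(r^2)$. The event $g\notin\mathcal G$ then contributes $o(r^2)$ to the Bayes risk. Hence the same lower bound holds for the supremum of the risk over those $g\in\mathcal G$ that lie in the support. For these profiles $d(f,g)\to d_0$ uniformly. Letting $\delta\to0$ proves part (a). ∎

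### Proof of Proposition 2

Let $\ell=\lceil\Delta^{-2/3}\rceil$. For $k\ge\ell$, put
$$
\hat x_k=\frac1\ell\sum_{i=k-\ell}^{k-1}\big(y_i+n_i+\dots+n_{k-1}\big).
$$
This estimate is predictable, and $\|\hat x_k-x_k\|_p\le C(\ell\Delta+\ell^{-1/2})\le C\Delta^{1/3}$.

Take bins of width $h\asymp\Delta^{1/5}$. On each bin, fit a least-squares line to the points $\big(\hat x_k \bmod 1,\ |n_k|/(\beta\sqrt\Delta)\big)$, and clip it to $[g_-,g_+]$. The responses have conditional means $g(x_k)$.

Since $h$ is polynomially larger than $\eta$, the argument for (9) applies to single steps and to thirds of bins. With overwhelming probability, every third contains between $cNh$ and $CNh$ points. After the bin is rescaled to unit length, the normal matrix divided by $Nh$ is therefore uniformly positive definite.

Three errors enter the normal equations.

- Since $\|g''\|\le R$, the function $g$ is within $Ch^{3/2}=O(\Delta^{3/10})$ of a line on each bin.
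- With overwhelming probability, $|g(x_k)-g(\hat x_k)|\le\Delta^{3/10}$ for all $k$.
- The noise terms are martingales. After division by $Nh$, their $L^p$ norms are $O(1/(h\sqrt N))=O(\Delta^{3/10}T^{-1/2})$.

Thus $\sup|\hat g-g|\le C\Delta^{3/10}$ with overwhelming probability, which proves the first claim. The second follows from Theorem 1(a), because $r^2\ge c\Delta^{1/2}$. ∎

### Proof of Proposition 3

By (3), the sequence $z_k=(|u_k|-2)_+$ satisfies $z_{k+1}\le(z_k+|w_k|-2)_+$. The increments $|w_k|-2$ have negative mean and a finite exponential moment, so the maximum of their random walk has all moments. Consequently $\sup_k\|u_k\|_p<\infty$. Within a block, conditionally on the past, we also have $\|u_k\|_p\le|u_0|+C$.

Run the algorithm with the same pilot stage, which does not use the labels. In the analysis, add to $\Omega_b$ the overwhelming condition that $|u_0|\le h/\eta$ at the start of the block. Put
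$$
\tilde M=2\sum_kq_1(k+1)s_k,\qquad W=\sum_kq_1(k+1)w_k .
$$
By (3) and (5), on $\Omega_b$,
$$
W-\tilde M=-\omega_1\sum_kc_1(k)u_k=O_{L^p}(h).
$$

In the second stage use $Z_b=t+\tilde M(Y_1-t\tilde M)$. As in (10), $Y_1=g(x_0)W+\nu_1E_1+O_{L^p}(\eta)$, and so
$$
Z_b=t+(g(x_0)-t)W^2+\nu_1WE_1+O_{L^p}(h).
$$
Its conditional mean is $g_I+O(h)$, as in (12). Its conditional variance is now $\sigma^2\pi^2/L^2+o(1)$.

The Fourier coefficients of $\mathcal N$ therefore have variance at most $C_1\sqrt\Delta/(LT)$, with $C_1$ independent of $L$. Smoothing with $K=K(\sqrt\Delta/(LT))$ gives
$$
\limsup_{\Delta\to0}\ \sup_{f\in\mathcal F}\ \mathcal R_\Delta(\hat g;f)\le C_2L^{-\gamma},
$$
with $C_2$ independent of $L$. Letting $L\to\infty$ slowly completes the proof. ∎
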